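# Certainty Equivalence in Shrinkage Prediction under an Unknown Well-Conditioned Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of $p$ linear aggregates of a future Gaussian vector in $\mathbb R^n$. Its mean and covariance are unknown, and $m$ auxiliary observations carry information on the covariance. The eigenvalues lie in a fixed interval of $(0,\infty)$. No other structure is imposed, and the covariance need not be consistently estimable.

We show that this problem reduces to prediction with a known covariance. Take any joint prior under which the mean and the covariance have mutual information $O(n)$, any bounded coordinate-wise loss, and any aggregation matrix with unit rows and bounded norm. If $pm/n\to\infty$, the optimal risk asymptotically equals that of the Gaussian model whose covariance is known to be the posterior mean, and a randomized plug-in rule attains it. This holds on average over the sample size and the noise level. The risk formula can fail when $pm/n$ is bounded.

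The proof rests on an inequality showing that the non-Gaussianity of the posterior predictive noise, summed over all sample sizes, is $O(n)$. We also obtain an asymptotic complete class theorem that is uniform over covariances, an adaptive rule for exchangeable means under orthogonally invariant covariance priors, and the optimality of linear rules under power priors when $m$, $n$ and $p$ are comparable.

**Keywords:** shrinkage prediction, unknown covariance, aggregation, asymmetric loss, empirical Bayes, Stein kernel

## 1. Introduction

Shrinkage rules are the standard tool for forecasting many related quantities at once, such as the demand at every outlet of a retail chain. Their theory is well developed when the noise covariance $\Sigma$ is known (see, for example, Jiang and Zhang, 2009). In applications, $\Sigma$ has to be learned from lagged observations whose number is comparable to the dimension or much smaller.

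Banerjee, Mukherjee and Paul (2021) formulated this problem with aggregated targets and asymmetric losses. They assumed a spiked $\Sigma$ and a Gaussian prior with covariance $\tau\Sigma^\beta$, and proved optimality within a class of coordinate-wise shrinkage rules. Behind their work lies a general question. When $\Sigma$ cannot be learned, how should the uncertainty about it enter the prediction, and what does it cost?

Earlier results suggest that the answer must be found case by case. Nonlinear shrinkage (Ledoit and Péché, 2011) targets the matrix itself, and the best eigenvalue shrinker depends on the loss (Donoho et al., 2018). Plug-in predictive densities are beaten by Bayes mixtures (Aitchison, 1975), even to first order in sparse location models (Mukherjee and Johnstone, 2015). Under conjugate priors $\Sigma$ can be integrated out exactly, which gives a Student likelihood (Sellentin and Heavens, 2016; Heavens et al., 2026).

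For non-Gaussian priors on the mean, Chen et al. (2026) and Han and Zhang (2026) develop empirical Bayes theory under dependence. Their benchmark is the marginal Bayes rule, which ignores the correlations and can miss the full Bayes risk by a constant (Han and Zhang, 2026, Example 2.6).

We show that, for covariances with eigenvalues in a fixed interval, there is a single answer: replace $\Sigma$ by its posterior mean and act as if it were known. We know of no earlier result of this kind for general priors. Our contributions are as follows.

1. **Gaussian predictive noise.** Given the auxiliary data, the noise is close in relative entropy to a Gaussian vector independent of the mean. The errors at all sample sizes have an explicitly bounded sum (Theorem 1A). It follows that Gaussian plug-in densities match any sequential density forecaster, at every $\Sigma$, up to $O(n)$ in total (Theorem 1B).
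2. **Certainty equivalence and its threshold.** Suppose the mean and the covariance share $O(n)$ nats and $pm/n\to\infty$. On average over sample sizes and noise levels, the optimal risk is then a known-covariance Bayes risk (Theorem 2A and Corollary 1). The condition on $pm/n$ cannot be weakened (Theorem 2B).
3. **A frequentist counterpart.** Any rule is asymptotically matched at every $\Sigma$ by a randomized plug-in rule, at the price of slightly more auxiliary data and slightly less noise (Theorem 3).
4. **Two applications.** At the same price, one rule attains the full Bayes risk for all bounded exchangeable means and independent, orthogonally invariant covariances (Theorem 4A). Under the prior of Banerjee et al. (2021) with comparable $m,n,p$, an explicit linear rule is optimal on average over $m$, for every prior on $\Sigma$ (Theorem 4B).

Section 2 describes the model, Section 3 presents the methodology and main results, and Section 4 gives the applications. Section 5 is a discussion. Proofs are in Appendix A.

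## 2. Predictive model

Let $(\theta,\Sigma)$ have a joint prior $\Pi$. Given $(\theta,\Sigma)$, the past observation, the future observation and the auxiliary observations are independent, with
$$X\sim N_n(\theta,v\Sigma),\qquad Y\sim N_n(\theta,r\Sigma),\qquad W_1,W_2,\ldots\sim N_n(0,\Sigma).\tag{1}$$
The constants $v,r>0$ are known. Two examples of $\Pi$ are an arbitrary prior on $\theta$ independent of $\Sigma$, and the power prior
$$\theta\mid\Sigma\sim N_n(\mu,\tau\Sigma^\beta).\tag{2}$$
Fix $\kappa\ge1$ and let $\mathcal S=\{\Sigma: I\preceq\Sigma\preceq\kappa I\}$.

**A1 (Bounded spectrum).** $\Sigma\in\mathcal S$ almost surely.

We write $\gamma=N_n(0,I)$, $\varphi_s$ for the $N(0,s^2)$ density, $\mathrm{KL}$ for relative entropy, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information.

### 2.1 Aggregated prediction objectives

The target is $V=AY$, where $A$ is a known $p\times n$ matrix with rows $a_i^T$.

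**A2 (Aggregation matrix).** $|a_i|=1$ for all $i$, and $AA^T\preceq\kappa I$.

This implies $p\le\kappa n$. The disaggregated model is $A=I$.

### 2.2 Loss functions

A rule $q=(q_1,\ldots,q_p)$ has risk $\mathcal R(q;v)=p^{-1}\sum_i\mathbb E\,\ell_i(V_i,q_i)$.

**A3 (Loss).** Each $q_i$ ranges over a compact metric space. The loss $\ell_i(y,q)$ takes values in $[0,1]$, is measurable in $y$, and is continuous in $q$.

The quadratic, generalized absolute and Linex losses are treated in Remark 1.

### 2.3 Bayes predictors under known covariance

For a law $G$ on $\mathbb R^n$ and $C\in\mathcal S$, the *working model* has $\theta\sim G$ and, given $\theta$, independent $X\sim N_n(\theta,vC)$ and $Y\sim N_n(\theta,rC)$. We denote its Bayes rule by $q^\circ[G,C]$ and its Bayes risk by $B(G,C;v)$. This risk is nondecreasing in $v$.

### 2.4 Prediction under an unknown covariance

Let $R_m(v)$ be the smallest risk in model (1) among all rules based on $(X,W_1,\ldots,W_m)$. With $\mathcal F_m=\sigma(W_1,\ldots,W_m)$, put
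$$\hat\Sigma_m=\mathbb E[\Sigma\mid\mathcal F_m],\qquad G_m=\mathrm{law}(\theta\mid\mathcal F_m),\qquad B_m(v)=\mathbb E\,B(G_m,\hat\Sigma_m;v).$$
If $\theta$ is independent of $\Sigma$, then $G_m$ is just the prior of $\theta$. *Certainty equivalence* is the statement that $R_m\approx B_m$. It does not require $\hat\Sigma_m$ to be close to $\Sigma$.

## 3. Proposed methodology and its optimality

### 3.1 Gaussian approximation of the predictive noise

The basic tool is an entropy inequality for mixtures of centered Gaussians.

**Lemma 1.** *Let $\Gamma$ be a random positive definite matrix with $\mathbb E\operatorname{tr}\Gamma<\infty$ and $\mathbb E|\log\det\Gamma|<\infty$. If $\xi\mid\Gamma\sim N_n(0,\Gamma)$, then*
$$\mathrm{KL}\big(\mathrm{law}(\xi)\,\|\,N_n(0,\mathbb E\Gamma)\big)\le\log\det\mathbb E\Gamma-\mathbb E\log\det\mathbb E[\Gamma\mid\xi].$$

The matrix $\mathbb E[\Gamma\mid\xi]$ is a Stein kernel of $\xi$. Ledoux et al. (2015) bound relative entropy by a Stein discrepancy together with Fisher information. Lemma 1 needs no Fisher information, and its right side telescopes along a sequence of observations. The proof follows the transport method of Cordero-Erausquin (2002), which Serre (2018) applied to positive tensor fields.

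Let $\xi=(X-\theta)/\sqrt v$ and
$$D_m=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta,\xi\mid\mathcal F_m)\,\|\,G_m\otimes N_n(0,\hat\Sigma_m)\big).$$
This quantity does not depend on $v$.

**Theorem 1A.** *For every prior with $\mathbb E\operatorname{tr}\Sigma<\infty$ and $\mathbb E|\log\det\Sigma|<\infty$,*
$$\sum_{m=0}^\infty D_m\le\mathcal I:=I(\theta;\Sigma)+\log\det\mathbb E\Sigma-\mathbb E\log\det\Sigma.$$
*Under A1, $\mathcal I\le I(\theta;\Sigma)+n(\log\kappa)^2/8$. Under A1 and (2), $I(\theta;\Sigma)\le n\beta^2(\log\kappa)^2/16$.*

Thus $D_m\le\mathcal I/k$ at all but at most $k$ sample sizes. The bound is tight up to a factor of two for large $n$: if $\theta=0$ and $\Sigma$ is uniform on $\{I,\kappa I\}$, then $D_0\ge\mathcal I/2-\log2$. Related telescoping arguments appear in Montanari (2008) and Reeves and Pfister (2019).

The theorem has a consequence that involves no prior.

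**Theorem 1B.** *Let $f_m(\cdot\mid W_1,\ldots,W_m)$, $0\le m<M$, be arbitrary predictive densities, and let $\epsilon>0$. There are estimators $C_m(W_1,\ldots,W_m)\in\mathcal S$ such that, for every $\Sigma\in\mathcal S$,*
$$\sum_{m<M}\mathbb E_\Sigma\mathrm{KL}\big(N(0,\Sigma)\|N(0,C_m)\big)\le\sum_{m<M}\mathbb E_\Sigma\mathrm{KL}\big(N(0,\Sigma)\|f_m\big)+\frac{n(\log\kappa)^2}{8}+\epsilon.$$

The excess is linear in $n$ and does not grow with $M$, although $\Sigma$ has order $n^2$ parameters.

### 3.2 Plug-in predictive rules

For a general prior, the posterior can be very sensitive to the noise law. We stabilize the plug-in rule by discarding a small part of the information, using Gaussian data fission (Leiner et al., 2025). For $\eta\in(0,1)$ set
$$\lambda=(1+\eta)^2,\qquad\sigma^2=\kappa^2(1+1/\eta),\qquad\alpha=\frac{\min(r,1)^2\eta^2}{16\kappa^4}.$$

**Definition 1.** *Let $v\le1$, and let $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be independent standard normal vectors. Put*
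$$X'=X+\sqrt{\eta v}\,C^{1/2}g,$$
$$Z=A\big(X-\sqrt{v/\eta}\,C^{1/2}g\big)+\{\sigma^2I-v(1+1/\eta)ACA^T\}^{1/2}g'.$$
*The thinned plug-in rule $\hat q[G,C]$ takes as $\hat q_i$ the Bayes action for $V_i$ in the working model, given $(X',Z_1,\ldots,Z_{i-1})$.*

In the working model, $X'\sim N_n(\theta,(1+\eta)vC)$ and $Z\sim N_p(A\theta,\sigma^2I)$ are independent given $\theta$. Write $\hat q_m=\hat q[G_m,\hat\Sigma_m]$ and $q^\circ_m=q^\circ[G_m,\hat\Sigma_m]$, and let
$$\varepsilon_m=3\Big(\frac{10D_m}{\eta p}\Big)^\alpha+\frac{\kappa}{\sqrt m}.$$

**Theorem 2A.** *Under A1–A3, the following hold for every prior, all $n,p,m\ge1$ and all $\eta\in(0,1)$.*

*(a) For every $v\in(0,1]$,*
$$B_m(v/\lambda)-\varepsilon_m\le R_m(v)\le\mathcal R(\hat q_m;v)\le\min\{B_m(\lambda v),R_m(\lambda v)\}+\varepsilon_m.$$

*(b) The integrals $\int_0^1|R_m(v)-B_m(v)|\,dv$ and $\int_0^1\{\mathcal R(\hat q_m;v)-R_m(v)\}\,dv$ are each at most $2\varepsilon_m+4\eta$.*

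*(c) The unmodified plug-in rule satisfies*
$$\int_0^1\{\mathcal R(q^\circ_m;v)-R_m(v)\}\,dv\le\varepsilon_m+\frac{4(D_m+r^{-1/2})}{\log(1/\eta)}.$$

Let $\langle\cdot\rangle$ denote the average over $m\in\{1,\ldots,M\}$ and $v\in(0,1)$.

**Corollary 1.** *Fix $\kappa$ and $r$. Consider any sequence of problems satisfying A1–A3 with $I(\theta;\Sigma)=O(n)$.*

*(a) If $pM/n\to\infty$, then $\langle|R_m-B_m|\rangle\to0$. Also $\langle\mathcal R(\hat q_m)-R_m\rangle\to0$ when $\eta\to0$ slowly enough.*

*(b) If $p\to\infty$ and $n/M$ is bounded, then $\langle\mathcal R(q_m^\circ)-R_m\rangle\to0$.*

In the disaggregated model, part (a) needs only $M\to\infty$, however large $n$ is. Part (b) covers the proportional regime of Banerjee et al. (2021), where no thinning is needed. The same matrix $\hat\Sigma_m$ serves every loss and every aggregation matrix.

The next result shows that the growth condition is sharp.

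**Theorem 2B.** *Let $\kappa=16$ and fix $r$. Suppose that $M\to\infty$ and $pM/n$ stays bounded. There are problems satisfying A1–A3 with $I(\theta;\Sigma)=O(n)$ for which*
$$\liminf\ \inf_{m\le M,\ 1/2\le v\le1}\{R_m(v)-B_m(v)\}>0.$$

**Remark 1 (Unbounded losses).** Let $\ell_i(y,q)=\psi_i(y-q)$. Suppose $\psi_i$ is continuous, vanishes at zero, is monotone on each half-line, and satisfies $0\le\psi_i(x)\le ce^{c|x|}$. This covers the quadratic, generalized absolute and Linex losses with bounded parameters. Suppose also that $\max_i\mathbb Ee^{(2c+1)|a_i^T\theta|}$ is bounded.

Clipping both $y$ and $q$ to $[-b,b]$ never increases the loss. For $|q|\le b$, clipping $y$ lowers it by at most $ce^{2c|y|}1\{|y|>b\}$. This has mean $O(e^{-b})$ in both the true and the working model. Hence Corollary 1 holds for these losses, with the rules computed from the clipped loss and $b\to\infty$ slowly.

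### 3.3 Uniform optimality over covariances

Let $\mathcal R_\Sigma$ denote the risk conditional on $\Sigma$.

**Theorem 3.** *Assume A2 and A3. Let $\theta$ either follow (2), or have a fixed law $G$ not depending on $\Sigma$, in which case put $\beta=0$. Let $c_0=(1+\beta^2/2)(\log\kappa)^2/8$, $v\le1$, $m,k\ge1$ and $\epsilon>0$.*

*For every rule $\delta(X,W_1,\ldots,W_m)$ there is a rule $\hat q=\hat q[\hat G,\hat C]$, where $(\hat G,\hat C)$ is a randomized function of $W_1,\ldots,W_{m+k}$ alone, such that*
$$\mathcal R_\Sigma(\hat q;v)\le\mathcal R_\Sigma(\delta;\lambda v)+3\Big(\frac{10c_0n}{\eta pk}\Big)^\alpha+\frac\kappa{\sqrt m}+\epsilon\qquad\text{for every }\Sigma\in\mathcal S.$$
*In the case of a fixed law, $\hat G=G$.*

If $pm/n\to\infty$, we may take $n/p\ll k\ll m$ and let $\eta\to0$ slowly. The extra data, the change in noise level and the error terms are then all negligible. The competitor $\delta$ may exploit any structure in $\Sigma$, such as spikes, sparsity or heteroscedastic factors. Whatever it gains can also be gained by first estimating $(G,C)$ and then solving the known-covariance problem.

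## 4. Methodology for two families of priors

### 4.1 Unknown exchangeable prior and unknown spectrum

Take $A=I$ and suppose $\theta\in[-b,b]^n$.

**Definition 2.** *Let $k=\lfloor m^{1/3}\rfloor$. Draw $l$ uniformly from $\{1,\ldots,k\}$ and put $j=m-k^2+lk$. Let $u_1,\ldots,u_n$ be an orthonormal eigenbasis of $\sum_{t\le j-k}W_tW_t^T$. Set $C=\sum_ic_iu_iu_i^T$, where $c_i$ is $k^{-1}\sum_{j-k<t\le j}(u_i^TW_t)^2$ clipped to $[1,\kappa]$.*

*Let $L=\lceil n^{1/3}\rceil$. Let $G$ choose uniformly among the multisets of $n$ points of the grid $\{bt/L:t\in\mathbb Z,|t|\le L\}$, and arrange the points in random order. The adaptive rule is $\hat q^{\rm ad}=\hat q[G,C]$.*

The matrix $C$ is a version of the sample-splitting shrinkage estimator of Abadir et al. (2014) and Lam (2016).

**Theorem 4A.** *Fix $\kappa,b,r,\eta$ and $v\le1$, and assume A3. As $\min(m,n)\to\infty$,*
$$\limsup\ \sup_\Pi\{\mathcal R(\hat q^{\rm ad};v)-R_{m-k^2}(\lambda v)\}\le0.$$
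*The supremum is over priors under which $\theta\in[-b,b]^n$ is exchangeable, and $\Sigma\in\mathcal S$ is independent of $\theta$ with an orthogonally invariant law.*

The benchmark knows the prior and uses the correlations optimally. It includes the oracle that knows the multiset of means and all eigenvalues of $\Sigma$. No relation between $m$ and $n$ is required.

### 4.2 Power priors with an arbitrary covariance structure

Under (2), put $\hat\Lambda_m=\mathbb E[\tau\Sigma^\beta\mid\mathcal F_m]$ and $q^{\rm lin}_m=q^\circ[N_n(\mu,\hat\Lambda_m),\hat\Sigma_m]$. For the generalized absolute loss $b_i(y-q)^++(1-b_i)(q-y)^+$ with $b_i\in(0,1)$, its $i$th coordinate is
$$a_i^T\{\mu+\hat\Lambda_m(\hat\Lambda_m+v\hat\Sigma_m)^{-1}(X-\mu)\}+\Phi^{-1}(b_i)\big[a_i^T\{(\hat\Lambda_m^{-1}+v^{-1}\hat\Sigma_m^{-1})^{-1}+r\hat\Sigma_m\}a_i\big]^{1/2}.$$
For the quadratic loss the second term is absent.

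**Theorem 4B.** *Fix $\kappa,\tau,\beta,r$ and $v\le1$, and assume A1, A2 and (2). Let $n\to\infty$ with $n/M$ and $n/p$ bounded. For the quadratic and the generalized absolute loss, uniformly over priors on $\Sigma$,*
$$\frac1M\sum_{m=1}^M\{\mathcal R(q_m^{\rm lin};v)-R_m(v)\}\to0.$$

No thinning, clipping or averaging over $v$ is needed here. The two matrices must be shrunk separately, since in general $\hat\Lambda_m\ne\tau\hat\Sigma_m^\beta$.

## 5. Discussion

Under the conditions of Corollary 1, the whole cost of not knowing $\Sigma$ is the cost of replacing it by $\hat\Sigma_m$, and the law of $\theta$ given $\Sigma$ by $G_m$. The reason is that a mixture of centered Gaussians can be far from Gaussian only if one more observation would substantially change the estimate of its covariance. That can happen at only a few sample sizes.

The results have limits. The asymptotic identities are averaged over $m$, and usually over $v$. The exponent $\alpha$ is small and has not been optimized. Except in Theorem 1A, diverging eigenvalues are excluded. Finally, the reduction is statistical: computing $\hat\Sigma_m$, or the Bayes rule of the working model, may be hard for some priors.

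## Appendix A. Proofs

We use the following standard results.

* **Brenier–McCann** (Villani, 2003, Theorems 2.12 and 4.8). Let $f$ be a positive density with finite second moment. There is a convex $\psi$ such that $\nabla\psi$ pushes $f$ to $\gamma$, and $f=\phi(\nabla\psi)\det\nabla^2\psi$ almost everywhere. Here $\phi$ is the density of $\gamma$, and $\nabla^2\psi$ is the absolutely continuous part of the distributional Hessian.
* **Talagrand (1996).** $\mathcal W_2^2(P,N(a,C))\le2\|C\|\,\mathrm{KL}(P\|N(a,C))$, where $\mathcal W_2$ is the Wasserstein distance.
* **Davidson and Szarek (2001).** With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$.
* **Hanson–Wright** (Rudelson and Vershynin, 2013). For standard normal $g$, $\mathbb P(|g^THg-\operatorname{tr}H|>t)\le2\exp\{-c\min(t^2/\|H\|_F^2,t/\|H\|)\}$.

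Bayes actions and optimal couplings are chosen measurably (for the latter see Villani, 2009, Corollary 5.22).

### A.1 Proof of Lemma 1

Both sides are invariant under invertible linear maps, so assume $\mathbb E\Gamma=I$. The density $f$ of $\xi$ is positive. Its entropy is finite, since $h(\xi\mid\Gamma)\le h(\xi)\le h(\gamma)$. Let $\psi$ be the Brenier potential. Because $\mathbb E|\xi|^2=n=\mathbb E|\nabla\psi(\xi)|^2$,
$$\mathrm{KL}(f\|\gamma)=\mathbb E\log f(\xi)-\mathbb E\log\phi(\nabla\psi(\xi))=\mathbb E\log\det\nabla^2\psi(\xi).\tag{3}$$

For almost every $\Gamma$, the map $\nabla\psi$ is square integrable against the $N(0,\Gamma)$ density $\phi_\Gamma$. Let $\chi\ge0$ be a smooth cutoff. The singular part of the Hessian of $\psi$ is nonnegative, and $\Gamma\nabla\phi_\Gamma=-x\phi_\Gamma$. Integration by parts therefore gives
$$\int\chi\operatorname{tr}(\Gamma\nabla^2\psi)\phi_\Gamma\le\int\chi\,(x\cdot\nabla\psi)\,\phi_\Gamma-\int(\nabla\chi\cdot\Gamma\nabla\psi)\,\phi_\Gamma.$$
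Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, and average over $\Gamma$. With $T=\mathbb E[\Gamma\mid\xi]$, Cauchy–Schwarz gives
$$\mathbb E\operatorname{tr}(T\nabla^2\psi(\xi))\le\mathbb E\,\xi\cdot\nabla\psi(\xi)\le n.$$
For positive definite $T$ and $H$ we have $\log\det T+\log\det H\le\operatorname{tr}(TH)-n$. Hence (3) is at most $-\mathbb E\log\det T$. ∎

### A.2 Proof of Theorem 1A

Given $\mathcal F_m$, the pairs $(\theta,\xi)$ and $(\theta,W_{m+1})$ have the same law. Thus
$$D_m=I(\theta;W_{m+1}\mid\mathcal F_m)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W_{m+1}\mid\mathcal F_m)\|N(0,\hat\Sigma_m)\big).$$
By the chain rule and data processing, the first terms sum to at most $I(\theta;\Sigma)$. Lemma 1, applied conditionally on $\mathcal F_m$, bounds the second term by
$$\mathbb E\log\det\hat\Sigma_m-\mathbb E\log\det\hat\Sigma_{m+1}.$$
These bounds telescope, and $\mathbb E\log\det\hat\Sigma_m\ge\mathbb E\log\det\Sigma$ by concavity. This proves the first claim.

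Under A1, let $x$ be a uniformly chosen eigenvalue of $\Sigma$. The arithmetic–geometric mean inequality and Hoeffding's lemma for $\log x\in[0,\log\kappa]$ give
$$\log\det\mathbb E\Sigma-\mathbb E\log\det\Sigma\le n(\log\mathbb Ex-\mathbb E\log x)\le n(\log\kappa)^2/8.$$
Under (2), $I(\theta;\Sigma)=h(\theta)-h(\theta\mid\Sigma)\le\frac12(\log\det\mathbb E\Sigma^\beta-\mathbb E\log\det\Sigma^\beta)$. The same estimate for $\Sigma^\beta$ finishes the proof. ∎

### A.3 Three comparison lemmas

The first lemma is a form of the entropic Talagrand inequality (compare Conforti, 2019, and Bai et al., 2023). We include a direct proof.

**Lemma 2.** *Let $d_k=\mathrm{KL}(P_k\|\gamma)<\infty$ for $k=1,2$, and let $\rho\in(0,1)$. There is a coupling $(e_1,e_2)$ of $P_1$ and $P_2$ such that $z=(e_2-\rho e_1)/\sqrt{1-\rho^2}$ satisfies*
$$\mathrm{KL}(\mathrm{law}(e_1,z)\|\gamma\otimes\gamma)\le\frac{d_1+d_2}{1-\rho}.$$

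*Proof.* Let $g=(g_1,g_2)$ be a pair of standard normal vectors with cross-covariance $\rho I$. Its density is proportional to $e^{-J}$, where
$$J(x,y)=\frac{|x|^2-2\rho\,x\cdot y+|y|^2}{2(1-\rho^2)}\le\frac{|x|^2+|y|^2}{2(1-\rho)}.$$
Draw $e_k$ given $g_k$ from a $\mathcal W_2$-optimal coupling, independently for $k=1,2$, and put $u=e-g$. The divergence to be bounded equals
$$\mathrm{KL}(\mathrm{law}(e)\|\mathrm{law}(g))=h(g)-h(e)+\mathbb E\,\nabla J(g)\cdot u+\mathbb EJ(u).$$

Data processing gives $I(e_1;e_2)\le I(g_1;g_2)$, so $h(g)-h(e)\le\sum_k\{h(g_k)-h(e_k)\}$. Since $\mathbb E[\nabla_kJ(g)\mid g_k,u_k]=g_k$, the linear term equals $\sum_k\mathbb E\,g_k\cdot u_k$. Also
$$d_k=h(g_k)-h(e_k)+\mathbb E\,g_k\cdot u_k+\tfrac12\mathbb E|u_k|^2.$$
The divergence is therefore at most $d_1+d_2+\rho\,\mathbb E|u|^2/\{2(1-\rho)\}$. Talagrand's inequality gives $\mathbb E|u|^2\le2(d_1+d_2)$. ∎

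**Lemma 3.** *Let $P$ and $Q$ be laws of a triple $(\vartheta,T,Z)$ with $\mathrm{KL}(P\|Q)\le K<\infty$. Suppose $Z\mid(\vartheta,T)\sim N_p(A\vartheta,\sigma^2I)$ under $Q$. Let $\nu_i$ and $\tilde\nu_i$ be the conditional laws of $a_i^T\vartheta$ given $(T,Z_{<i})$ under $P$ and $Q$. If $s_i^2\ge r$ for all $i$, then*
$$\frac1p\sum_i\mathbb E_P\|(\nu_i-\tilde\nu_i)*\varphi_{s_i}\|_1\le3(K/p)^\alpha.$$

*Proof.* Let $\zeta_i$ be the $P$-law of $Z_i$ given $(T,Z_{<i})$. The chain rule for $(T,Z)$ gives
$$\sum_i\mathbb E_P\mathrm{KL}(\zeta_i\|\tilde\nu_i*\varphi_\sigma)\le K.$$
The chain rule for $(\vartheta,T,Z)$, followed by joint convexity of KL to average out $\vartheta$, gives
$$\sum_i\mathbb E_P\mathrm{KL}(\zeta_i\|\nu_i*\varphi_\sigma)\le K.$$
Put $\delta_i=\|(\nu_i-\tilde\nu_i)*\varphi_\sigma\|_1$. By Pinsker's inequality,
$$p^{-1}\sum_i\mathbb E_P\delta_i\le2\sqrt{2K/p}\le3\sqrt{K/p}.\tag{4}$$

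It remains to pass from $\sigma$ to $s=\min(r,1)^{1/2}<\sigma$. For measurable $w$ with $|w|\le1$, define
$$F(z)=\iint w(x)(2\pi z)^{-1/2}e^{-(x-u)^2/(2z)}\,dx\,(\nu_i-\tilde\nu_i)(du).$$
The kernel has $L^1$ norm $(|z|/\operatorname{Re}z)^{1/2}$. So $F$ is holomorphic and bounded by $2^{5/4}<3$ on the sector $|\arg z|<\pi/4$. On the ray $[\sigma^2,\infty)$ we have $|F|\le\delta_i$.

The map $z\mapsto\arcsin(z^2/\sigma^4)$ sends the sector minus this ray conformally onto the strip $0<\operatorname{Re}<\pi/2$, with the ray corresponding to the right edge. The harmonic measure of the ray at $s^2$ is therefore
$$(2/\pi)\arcsin(s^4/\sigma^4)\ge s^4/(2\sigma^4)\ge2\alpha.$$
The two-constants theorem gives $|F(s^2)|\le3(\delta_i/3)^{2\alpha}$. Taking the supremum over $w$ bounds $\|(\nu_i-\tilde\nu_i)*\varphi_s\|_1$, and further smoothing only decreases this norm. Jensen's inequality and (4) complete the proof. ∎

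**Lemma 4.** *Assume A2 and A3, and fix $G$, $C\in\mathcal S$ and $v\le1$. Let $\vartheta,e,e^*$ be random vectors, and put*
$$X=\vartheta+\sqrt v\,C^{1/2}e,\qquad X^*=\vartheta+\sqrt{\lambda v}\,C^{1/2}e^*,$$
$$d=\mathrm{KL}(\mathrm{law}(\vartheta,e)\|G\otimes\gamma),\qquad d^*=\mathbb E\,\mathrm{KL}(\mathrm{law}(e^*\mid\vartheta)\|\gamma).$$
*Let $s_i^2=ra_i^TCa_i$ and $L_i(q)=\int\ell_i(a_i^T\vartheta+y,q)\varphi_{s_i}(y)\,dy$. If $\hat q=\hat q[G,C]$ is applied to $X$, then for every rule $\delta$,*
$$\frac1p\sum_i\mathbb E\{L_i(\hat q_i)-L_i(\delta_i(X^*))\}\le3\Big\{\frac{5(d+d^*)}{\eta p}\Big\}^\alpha.$$

*Proof.* We may assume $d+d^*<\infty$. The claim depends only on the laws of $(\vartheta,e)$ and $(\vartheta,e^*)$, so we are free to couple them.

In Definition 1, $X'=\vartheta+\sqrt{(1+\eta)v}\,C^{1/2}e_1$ with $e_1=(e+\sqrt\eta\,g)/\sqrt{1+\eta}$. By data processing, $\mathbb E\,\mathrm{KL}(\mathrm{law}(e_1\mid\vartheta)\|\gamma)\le d$. Take $\rho=(1+\eta)^{-1/2}$, so that $1-\rho\ge\eta/4$. Given $\vartheta$, couple $e_1$ and $e^*$ by Lemma 2, with $e^*$ conditionally independent of $Z$ given $(\vartheta,e_1)$. Then
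$$X^*=X'+\sqrt{\lambda v(1-\rho^2)}\,C^{1/2}z,$$
so $X^*$ is a function of $T=(X',z)$.

Let $P$ be the law of $(\vartheta,T,Z)$. Let $Q$ be its law in the working model, with $z\sim\gamma$ independent of everything else. Data processing and the chain rule give
$$\mathrm{KL}(P\|Q)\le d+\frac{d+d^*}{1-\rho}\le\frac{5(d+d^*)}\eta.$$

Both $\hat q_i$ and $\delta_i(X^*)$ are functions of $(T,Z_{<i})$. Given these variables, the expected loss of an action $q$ is $\int\ell_i(\cdot,q)\,d(\nu_i*\varphi_{s_i})$. The action $\hat q_i$ minimizes the same integral with $\tilde\nu_i$ in place of $\nu_i$. Since $0\le\ell_i\le1$, its conditional excess loss is at most $\|(\nu_i-\tilde\nu_i)*\varphi_{s_i}\|_1$. Now apply Lemma 3. ∎

### A.4 Proofs of Theorem 2A and Corollary 1

*The variance of the future noise.* For $x,y\ge1$, Pinsker's inequality bounds the total variation distance between $N(0,rx)$ and $N(0,ry)$ by $|x-y|/\sqrt8$. The posterior mean has no larger squared error than the sample variance, so
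$$\mathbb E\{a_i^T(\Sigma-\hat\Sigma_m)a_i\}^2\le2\kappa^2/m.\tag{5}$$
Hence replacing the true loss by the $L_i$ of Lemma 4, with $\vartheta=\theta$ and $C=\hat\Sigma_m$, changes the risk of any rule by at most $\kappa/(2\sqrt m)$.

*Part (a).* Condition on $\mathcal F_m$, and take $G=G_m$, $C=\hat\Sigma_m$ and $\vartheta=\theta$. Let $e_{\rm t}=\hat\Sigma_m^{-1/2}\xi$ be the true whitened noise. Its divergence in Lemma 4 has mean $D_m$. Let $e_{\rm g}\sim\gamma$ be independent of $\theta$, so that its divergence is zero. Apply Lemma 4 three times, and average over $\mathcal F_m$ using Jensen's inequality.

* With $(e,e^*)=(e_{\rm t},e_{\rm g})$ we get $\mathcal R(\hat q_m;v)\le B_m(\lambda v)+\varepsilon_m$.
* With $(e,e^*)=(e_{\rm t},e_{\rm t})$ we get $\mathcal R(\hat q_m;v)\le R_m(\lambda v)+\varepsilon_m$.
* Take $(e,e^*)=(e_{\rm g},e_{\rm t})$, with $v/\lambda$ in place of $v$. The plug-in rule now operates in the working model, so its mean risk is at least $B_m(v/\lambda)$. The vector $X^*$ is the true observation at level $v$. Thus $B_m(v/\lambda)\le R_m(v)+\varepsilon_m$.

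*Part (b).* The three numbers $R_m(v)$, $B_m(v)$ and $\mathcal R(\hat q_m;v)$ lie in $[B_m(v/\lambda)-\varepsilon_m,\,B_m(\lambda v)+\varepsilon_m]$. Since $0\le B_m\le1$,
$$\int_0^1\{B_m(\lambda v)-B_m(v/\lambda)\}\,dv\le\frac1\lambda\int_{1/\lambda}^\lambda B_m\le1-\lambda^{-2}\le4\eta.$$

*Part (c).* Assume $D_m<\infty$. Adjoin $Z=A\theta+\sigma g'$, with fresh noise $g'$, to both the true model and the working model. Give $W_1,\ldots,W_m$ their true law in both, and call the resulting laws of $(W_1,\ldots,W_m,\theta,X,Z)$ respectively $P$ and $Q$. Then $\mathrm{KL}(P\|Q)=D_m$.

Conditionally on $\mathcal F_m$, define $\nu_i$ and $\tilde\nu_i$ as in Lemma 3 with $T=X$. Let $\nu_i^\circ$ be the $Q$-law of $a_i^T\theta$ given $X$, and put
$$\Delta=p^{-1}\sum_i\|(\tilde\nu_i-\nu_i^\circ)*\varphi_{s_i}\|_1\in[0,2].$$
The last step of Lemma 4, together with Lemma 3 and (5), gives
$$\mathcal R(q^\circ_m;v)-R_m(v)\le\varepsilon_m+\mathbb E_P\Delta.$$

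In the working model let $H(v)=p^{-1}\sum_iI(V_i;\theta\mid X,\mathcal F_m)$. Bounding the conditional entropy of $V_i$ by the entropy of $V_i-a_i^TX$ gives $0\le H(v)\le\frac12\log(1+v/r)\le v/(2r)$.

By Definition 1, the pair $(X,Z)$ can be generated under $Q$ from an observation at level $v/(1+\eta)$. Pinsker's inequality therefore gives
$$\tfrac12(\mathbb E_Q\Delta)^2\le p^{-1}\sum_iI(V_i;Z_{<i}\mid X,\mathcal F_m)\le H(v)-H(v/(1+\eta)).$$
The integral of the right side over $(0,1)$ is at most $\int_{1/(1+\eta)}^1H\le\eta/(2r)$. Hence $\int_0^1\mathbb E_Q\Delta\,dv\le\sqrt{\eta/r}$.

For $t>0$, the variational formula for relative entropy gives
$$\tfrac t2\,\mathbb E_P\Delta\le D_m+\log\mathbb E_Qe^{t\Delta/2}\le D_m+\tfrac12e^t\,\mathbb E_Q\Delta.$$
Take $t=\frac12\log(1/\eta)$ and integrate over $v$.

*Corollary 1.* By Theorem 1A, $\langle D_m\rangle\le\mathcal I/M=O(n/M)$. So
$$\langle\varepsilon_m\rangle\le3\{10\mathcal I/(\eta pM)\}^\alpha+2\kappa/\sqrt M.$$
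In both cases $pM/n\to\infty$, and hence $M\to\infty$ because $p\le\kappa n$. Thus $\langle\varepsilon_m\rangle\to0$ for fixed $\eta$. Apply parts (b) and (c), and let $\eta\to0$. ∎

### A.5 Proof of Theorem 2B

*Construction.* Let $k=\lfloor n/p\rfloor-1$. Then $k\to\infty$ and $M/k$ is bounded. Form $p$ independent blocks of size $k+1$, and give any remaining coordinates mean zero and identity covariance. In each block let
$$\theta=(\omega,\theta_1),\qquad\Sigma=\operatorname{diag}(1,\Gamma),\qquad\theta_1\mid\omega,\Gamma\sim N_k(0,\omega k^{-1/2}\Gamma).$$
Here $\omega$ is uniform on $\{0,1\}$ and independent of $\Gamma=3S^{-1}$, where $4kS$ is standard Wishart with $4k$ degrees of freedom. We condition on the event $E=\{I\preceq\Gamma\preceq16I\}$.

The target is the first coordinate of the block. The action is $q\in\{0,1\}$, and the loss is $1$ if $q\ne1\{y>1/2\}$ and $0$ otherwise. Then A1–A3 hold. The bound for (2) in Theorem 1A, applied given $\omega$, gives $I(\theta;\Sigma)=O(n)$.

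In both models only the target's own block is informative. The risk equals $c_r+(1-2c_r)\mathbb P(q\ne\omega)$, where $c_r=\Phi(-1/(2\sqrt r))<1/2$.

*Removing the conditioning.* By the Davidson–Szarek bound, $\mathbb P(E^c)$ is exponentially small in $k$. So conditioning on $E$ changes $R_m$ by $o(1)$, and changes the law of the block's auxiliary data by $o(1)$ in total variation. It changes the block's $G_m$ by at most $\mathbb P(E^c\mid\mathcal F_m)$ in total variation.

It also changes $\hat\Gamma=\mathbb E[\Gamma\mid\mathcal F_m]$ by at most $\mathbb E[(\|\Gamma\|+16)1_{E^c}\mid\mathcal F_m]$ in norm. This has exponentially small mean, because $\mathbb E\|\Gamma\|^2$ is at most polynomial in $k$. So $N(0,v\hat\Gamma)$ changes by $o_P(1)$ in total variation, and $B_m$ changes by $o(1)$. These bounds are uniform in $m$ and $v$, so we may compute without conditioning.

*The two risks.* By conjugacy, the predictive law of a $N(0,\Gamma)$ vector is that of $\varrho\,\hat\Gamma^{1/2}g$. Here $g$ is standard normal, and $\varrho^2=(f-2)/\chi^2_f$ is independent of it, with $f=3k+m+1$. Given $(\omega,\mathcal F_m)$, the last $k$ coordinates $X_1$ of the block are distributed as
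$$(v+\omega/\sqrt k)^{1/2}\varrho\,\hat\Gamma^{1/2}g\quad\text{(true model)},\qquad(v+\omega\varrho^2/\sqrt k)^{1/2}\hat\Gamma^{1/2}g\quad\text{(working model)}.$$
In both, $T=\sqrt k\log\{X_1^T\hat\Gamma^{-1}X_1/(vk)\}$ is a sufficient summary of $X_1$ for $\omega$.

Take any sequence of $(m,v)$ in the stated range, and pass to a subsequence along which $v$ converges and $k/f\to c$. Then $c>0$. By Stirling's formula and Scheffé's lemma, $\sqrt k\log(|g|^2/k)\to N(0,2)$ in total variation. Adding an independent, weakly convergent term preserves convergence in total variation. So $T$ converges to $N(\omega/v,2+2c)$ in the true model, and to $N(\omega/v,2)$ in the working model.

The first coordinate of the block is an independent $N(\omega,v)$ observation. The Bayes error for $\omega$ in the true model thus tends to
$$\Phi\Big(-\tfrac12\sqrt{v^{-1}+v^{-2}/(2+2c)}\Big).$$
In the working model it tends to the same expression with $c=0$, which is strictly smaller. ∎

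### A.6 Proofs of Theorems 1B and 3

We use the following minimax fact. Let $\mathcal K$ be a bounded equicontinuous family of functions on $\mathcal S$, and let $u:\mathcal S\to[0,\infty]$. Suppose that every finitely supported prior $\pi$ admits $f\in\mathcal K$ with $\int f\,d\pi\le\int u\,d\pi$. Then some finite convex combination of members of $\mathcal K$ is at most $u+\epsilon$ everywhere.

Indeed, the closed convex hull of $\mathcal K$ is compact by the Arzelà–Ascoli theorem. For each finite set on which $u$ is finite, the minimax theorem gives a member of the hull that is at most $u$ on that set. By the finite intersection property, some member is at most $u$ everywhere. Approximate it uniformly within $\epsilon$.

In both theorems the risk functions of the plug-in procedures form such a family. The losses are bounded and equicontinuous in $\Sigma$, and the law of the finitely many variables involved is continuous in $\Sigma$ in total variation.

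*Theorem 1B.* Under a prior $\pi$, the Bayes predictive densities minimize the integrated risk. The estimators $\hat\Sigma_m$ exceed their risk by $\sum_{m<M}D_m$, computed with $\theta=0$. This is at most $n(\log\kappa)^2/8$. The minimax fact gives a finite mixture of estimator sequences. Averaging their inverses gives a nonrandomized sequence in $\mathcal S$ with no larger risk, since $\mathrm{KL}(N(0,\Sigma)\|N(0,C))$ is convex in $C^{-1}$.

*Theorem 3.* Under a prior $\pi$, Theorem 1A gives $j\in\{m,\ldots,m+k-1\}$ with $D_j\le c_0n/k$. By Theorem 2A(a),
$$\mathcal R(\hat q_j;v)\le R_j(\lambda v)+\varepsilon_j\le\mathcal R(\delta;\lambda v)+\varepsilon_j.$$
Apply the minimax fact to these rules. In the case of a fixed law, each has $G_j=G$. ∎

### A.7 Proof of Theorem 4A

Let $E_t=\mathbb E\|\Sigma-\hat\Sigma_t\|_F^2\le\kappa^2n$. By orthogonal invariance, $\hat\Sigma_{j-k}$ commutes with each reflection $I-2u_iu_i^T$, so it is diagonal in the basis $(u_i)$. The matrix closest to $\Sigma$ among those diagonal in this basis has entries $u_i^T\Sigma u_i$. Each $c_i$ estimates its entry with mean squared error at most $2\kappa^2/k$. For fixed $l$ it follows that
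$$\mathbb E\|C-\Sigma\|_F^2\le E_{j-k}+2\kappa^2n/k.$$
Since $C$ is $\mathcal F_j$-measurable, $\mathbb E\|C-\hat\Sigma_j\|_F^2\le E_{j-k}-E_j+2\kappa^2n/k$. Averaging over $l$ gives
$$\mathbb E\|C-\hat\Sigma_j\|_F^2\le3\kappa^2n/k.\tag{6}$$

Given $\mathcal F_j$, the vector $\xi$ has mean zero and covariance $\hat\Sigma_j$. Hence
$$\mathrm{KL}(\mathrm{law}(\xi\mid\mathcal F_j)\|N(0,C))=\mathrm{KL}(\mathrm{law}(\xi\mid\mathcal F_j)\|N(0,\hat\Sigma_j))+\mathrm{KL}(N(0,\hat\Sigma_j)\|N(0,C)).$$
The last term is at most $\frac\kappa2\|C-\hat\Sigma_j\|_F^2$. By Theorem 1A and (6), the whole expression has mean $O(n/k)$.

Let $\vartheta$ be $\theta$ rounded to the grid. It is exchangeable, and there are at most $(n+1)^{2L+1}$ multisets. So $\mathrm{KL}(\mathrm{law}(\vartheta)\|G)\le(2L+1)\log(n+1)$.

Apply Lemma 4 given $(l,\mathcal F_j)$, with
$$e=C^{-1/2}\{\xi+(\theta-\vartheta)/\sqrt v\},\qquad e^*=C^{-1/2}\{\xi+(\theta-\vartheta)/\sqrt{\lambda v}\}.$$
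Then $X$ and $X^*$ are the true observations at levels $v$ and $\lambda v$. Shifting a centered law by $a$ adds $|a|^2/2$ to its divergence from $\gamma$. Since $\theta$ is independent of $(\xi,\mathcal F_j)$, convexity of KL gives
$$\mathbb E(d+d^*)=O\{n/k+L\log(n+1)+n/L^2\}=o(n).$$

Finally, by (5), (6) and $|\theta_i-\vartheta_i|\le b/L$, replacing the true loss by $L_i$ changes any risk by $O(k^{-1/2}+L^{-1})$. Since $j\ge m-k^2$, the competitor in Lemma 4 may be any rule based on $m-k^2$ auxiliary observations. ∎

### A.8 Proof of Theorem 4B

Take $\mu=0$ and write $\Lambda=\tau\Sigma^\beta$. Constants $c$ depend only on the fixed parameters, and all $o(\cdot)$ terms are uniform in $m$ and in the prior. Define
$$H(t)=\mathbb E[\Lambda\mid\mathcal F_m,\theta=t],\qquad E_m=\mathbb E\|\Lambda-\hat\Lambda_m\|_F^2,\qquad E_m'=\mathbb E\|\Lambda-H(\theta)\|_F^2.$$
All these matrices have spectra in a fixed compact subset of $(0,\infty)$. Apply Lemma 1 and expand $\log\det$ to second order. The linear term has mean zero, so
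$$\mathbb E\,\mathrm{KL}(G_m\|N(0,\hat\Lambda_m))\le c\,\mathbb E\|H(\theta)-\hat\Lambda_m\|_F^2=c(E_m-E'_m).\tag{7}$$

*Step 1: a few more auxiliary observations are as useful as $\theta$.* The derivative of $H$ in a unit direction $u$ is the posterior covariance of $\Lambda$ and $-u^T\Lambda^{-1}t$. Its Frobenius norm is at most $c\sqrt n|t|$. Let $\mathcal N$ be an $n^{-2}$-net of the ball of radius $n$, with $|\mathcal N|\le(3n^3)^n$. Since $\mathbb P(|\theta|>n)\le c/n$,
$$\mathbb E\min_{t\in\mathcal N}\|\Lambda-H(t)\|_F^2\le E_m'+c.$$

Fix $\delta\in(0,1)$ and a polynomial of degree $J\ge1$ within $\delta$ of $\tau x^\beta$ on $[1,\kappa]$. Split the next $k=J\lceil\delta n/J\rceil$ auxiliary observations into $J$ equal batches, with sample covariances $S_1,\ldots,S_J$. With probability tending to one, their norms are bounded by a constant depending on $\delta$. Let $\hat P$ be the polynomial with $x^j$ replaced by $S_1\cdots S_j$. We have
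$$S_1\cdots S_j-\Sigma^j=\sum_{l\le j}S_1\cdots S_{l-1}(S_l-\Sigma)\Sigma^{j-l}.$$

Condition on $\Sigma$, $\mathcal F_m$ and the earlier batches, and suppose the latter have bounded norms. For fixed $x>0$, the Hanson–Wright inequality shows that the trace of the $l$th term against $H(t)$ exceeds $xn$ in modulus with probability at most $2e^{-c(\delta,x)n^2}$. Since $\log|\mathcal N|=O(n\log n)$, a union bound gives, with probability tending to one,
$$\max_{t\in\mathcal N}|\operatorname{tr}\{(\hat P-\Lambda)H(t)\}|\le c\delta n.$$

Let $\hat t$ minimize $\|H(t)\|_F^2-2\operatorname{tr}(\hat PH(t))$ over $\mathcal N$. On the above event, $\|\Lambda-H(\hat t)\|_F^2$ is within $c\delta n$ of its minimum over $\mathcal N$. As $H(\hat t)$ is $\mathcal F_{m+k}$-measurable,
$$E_{m+k}\le E_m'+c\delta n+o(n).$$

*Step 2: averaging.* The sequence $E_m$ is nonincreasing, so $\sum_{m\le M}(E_m-E_{m+k})\le ckn$. Since $n/M$ is bounded and $\delta$ is arbitrary, the average of (7) over $m\le M$ is $o(n)$. Put
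$$\tilde D_m=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta,\xi\mid\mathcal F_m)\,\|\,N(0,\hat\Lambda_m)\otimes N(0,\hat\Sigma_m)\big).$$
This is $D_m$ plus the left side of (7). By Theorem 1A, its average is $o(n)=o(p)$.

*Step 3: risks.* By the chain rule, the mean divergence of the true posterior of $\theta$ from the Gaussian working posterior is at most $\tilde D_m$. The latter has covariance at most $\kappa I$. Let $w_i$ be the $\mathcal W_2$ distance between the two posterior laws of $a_i^T\theta$. Talagrand's inequality and A2 give $\sum_i\mathbb Ew_i^2\le2\kappa^2\tilde D_m$.

For the quadratic loss, the excess risk is at most $p^{-1}\sum_i\mathbb Ew_i^2$. The generalized absolute loss is 1-Lipschitz, so its conditional excess is at most twice the $\mathcal W_1$ distance between the two predictive laws of $V_i$. By (5), its excess risk is at most
$$2(2\kappa^2\tilde D_m/p)^{1/2}+c/\sqrt m.$$
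In both cases the average over $m\le M$ tends to zero. ∎
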